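# Minimax-Optimal Identity Testing from Untrusted Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity testing decides whether data follow a reference distribution, using far fewer samples than learning requires. In federated settings the data arrive in batches, and some clients may replace their batches with arbitrary values. Learning from such untrusted batches has been studied extensively, but to our knowledge the cost of testing was known only for batches of size one. We determine it for every batch size. With $m$ batches of size $k$ over $d$ symbols and a fraction $\varepsilon\le 1/3$ of adaptively corrupted batches, the minimax separation in total variation is

$$
\Theta\left(\min\left\{1,\ \frac{d^{1/4}}{\sqrt{mk}}+\frac{\varepsilon}{\sqrt k}+\frac{1}{\sqrt k}\Big(\frac{\varepsilon^2d}{m}\Big)^{1/4}+\frac1k\sqrt{\frac{\varepsilon d}{m}}\right\}\right),
$$

with absolute constants and no logarithmic factors. Our test, SoftTrim, uses statistics on which each client has bounded influence for every data set. The result also removes the logarithmic gap in the sample complexity of adaptively robust Gaussian mean testing. The guarantees are statistical: the test is not polynomial-time.

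## 1 Introduction

Checking data against a reference distribution is a basic step in monitoring a learning system. For example, a network of clinics may need to know whether its diagnostic codes still follow the distribution on which a model was validated. The number $d$ of codes can far exceed the number of records, so learning the distribution is impossible. *Identity testing* remains possible, because at constant accuracy it needs only $\Theta(\sqrt d)$ samples (Paninski, 2008; Valiant & Valiant, 2017).

Meanwhile, such records are held by many clients, and some may be faulty or malicious. Qiao & Valiant (2018) modeled this as *untrusted batches*: each client supplies $k$ samples, and an adversary controls an $\varepsilon$ fraction of the clients. They showed that batching reduces the unavoidable learning error from $\varepsilon$ to $\varepsilon/\sqrt k$, and asked about other basic tasks in this model.

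For testing, Acharya, Sun & Zhang (2021) found the minimax rate when $k=1$. For larger batches, one can apply their test to the pooled samples, or learn the distribution robustly (Jain & Orlitsky, 2020). At constant $\varepsilon$, both guarantees need $\Omega(d)$ samples, so the advantage of testing over learning is lost. The Gaussian analogue is understood up to logarithmic factors (Canonne et al., 2023).

In this paper, we determine the minimax rate for all $d,m,k$. The main obstacle is that an adaptive adversary can act on the most extreme $\varepsilon m$ clients. Trimming at a level that few honest clients exceed therefore loses a factor that grows with $1/\varepsilon$. SoftTrim limits each client's influence at a level independent of $\varepsilon$. This distorts the statistic even on honest data. We show that the expected distortion is almost the same under the null and the alternative.

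**Technical contributions.**

- We give a test that attains the displayed rate, and a matching lower bound.
- We construct a two-player deletion game whose value has bounded client influence, whatever statistic is used as its payoff.
- We show that at constant corruption and small constant accuracy, testing is possible exactly when $k$ is a sufficiently large constant and $mk^2\gtrsim d$.
- We obtain the rate of adaptively robust Gaussian mean testing up to constants.

## 2 Preliminaries

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

### 2.1 Identity testing

Given a known distribution $q$ on $[d]$, with $d\ge2$, and samples from an unknown $p$, the task is to distinguish $p=q$ from $\mathrm{TV}(p,q)>\alpha$. Goldreich (2016) proved the following reduction. For every $q$, there is a Markov kernel from $[d]$ to $[6d]$ that maps $q$ to the uniform distribution, and maps every $p$ to a distribution at distance at least $\mathrm{TV}(p,q)/3$ from uniform.

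### 2.2 Probabilistic tools

We use four standard facts; see Boucheron, Lugosi & Massart (2013) for the first three.

**(T1) Efron–Stein.** If $f$ is a function of independent variables and $f_j$ does not depend on the $j$-th one, then $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$.

**(T2) Symmetrization and contraction.** Let $Z_i$ be independent vectors, $\sigma_i$ independent random signs, and $\phi$ a 1-Lipschitz function. For $v$ ranging over a finite set,

$$
\mathbb E\max_v\sum_i\big(\phi(\langle v,Z_i\rangle)-\mathbb E\phi(\langle v,Z_i\rangle)\big)\le2\,\mathbb E\max_v\sum_i\sigma_i\langle v,Z_i\rangle .
$$

**(T3) Marton's inequality** (Marton, 1986). If $P$ is a product of $m$ distributions, any $Q$ can be coupled with $P$ so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(Q\|P)/2}$.

**(T4) Poisson bounds.** If $X\sim\mathrm{Poi}(x)$, then $(X-x)^2-X$ has mean zero and variance $2x^2$. Also $\mathbb E(X-x)^8+\mathbb EX^4\lesssim x+x^4$ and $\mathbb P(|X-x|\ge t)\le2e^{-t^2/(2x+2t)}$.

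## 3 SoftTrim and separation guarantees

### 3.1 Threat model

Each of $m$ clients draws $k$ independent samples from $p$. An adversary inspects all the samples and replaces at most $b=\varepsilon m$ batches, where $b\le m/3$ is a known integer.

Let $\alpha^*$ be the infimum of the $\alpha\in(0,1]$ with the following property. For every $q$, some test errs with probability at most $1/3$ against every adversary, both when $p=q$ and when $\mathrm{TV}(p,q)>\alpha$. Define

$$
\mathcal R=\frac{d^{1/4}}{\sqrt{mk}}+\frac{\varepsilon}{\sqrt k}+\frac{1}{\sqrt k}\Big(\frac{\varepsilon^2d}{m}\Big)^{1/4}+\frac1k\sqrt{\frac{\varepsilon d}{m}}.
$$

### 3.2 SoftTrim algorithm

The absolute constants $C_0,C_1,C_T,M,\theta$ below are fixed in the proof.

**Reduction to Poisson histograms.** First apply Goldreich's kernel to every sample. Next let $m'=\lceil0.9m\rceil$ and draw independent $K_i\sim\mathrm{Poi}(k/1000)$ for $i\le m'$. Row $i$ is the histogram of the first $K_i$ samples of batch $i$. If $K_i>k$, the row continues with unused batches among the last $m-m'$, and no batch serves two rows.

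The expected number of extra batches needed is at most $m/1000$. Since $m-m'+1>m/10$, they run out with probability at most $0.01$, and in that case we answer arbitrarily. Finally, add independent Poisson counts of equal mean to all entries, so that each row has expected total $M^2k$.

These steps change $d,m,k,\varepsilon,\alpha$ by constant factors. After renaming the parameters, we are in the **Poisson model**: $q$ is uniform, $k\ge M^2$, the clean entries $X_{ia}\sim\mathrm{Poi}(kp_a)$ are independent, and at most $b\le0.4m$ rows are replaced. Put

$$
\kappa=\frac{mk}{d},\qquad c=\frac{mk^2}{d},\qquad \Delta_a=mk\Big(p_a-\frac1d\Big).
$$

Under the null, $\kappa$ is the expected count of a symbol, and $c$ is the expected number of collisions per client.

**Screening.** For $S\subseteq[m]$, let $s=|S|/m$ and $n_a(S)=\sum_{i\in S}X_{ia}$. The chi-square statistic of these rows is

$$
H(S)=\sum_a h_a(S),\qquad h_a(S)=(n_a(S)-s\kappa)^2-n_a(S).
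$$

Reject unless some set of $m-b$ rows satisfies $H(S)\le C_1m(\sqrt c+\kappa)$ on all its subsets $S$. If the data pass, apply one of the next two steps.

**Few clients ($m\le d$).** Let $\pi$ be the law of a subset of $[m]$ that omits each index independently with probability $\theta$. Let $T=C_T(1+\sqrt c)$. Two players choose distributions over subsets, and a client is retained only if both keep it:

$$
\Phi(H)=\max_\mu\min_\nu\Big\{\mathbb E_{A\sim\mu,\,B\sim\nu}H(A\cap B)-T\,\mathrm{KL}(\mu\|\pi)+T\,\mathrm{KL}(\nu\|\pi)\Big\}.
$$

Reject if $\Phi(H)>\mathbb E_q\Phi+mc\alpha^2/4$. Here $\mathbb E_q$ is the expectation for clean null data.

**Many clients ($m>d$).** Subtract an independent $\mathrm{Poi}(k/d)$ variable from each entry, and call the resulting rows $Y_i$. Let $L=M\sqrt k$. With $v$ uniform on $\{\pm1\}^d$, define

$$
F(v)=L\sum_i\sin\frac{\langle v,Y_i\rangle}{L},\qquad \Psi=\sqrt\kappa\,\log\mathbb E_v\,e^{F(v)/\sqrt\kappa}.
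$$

Reject if $\Psi>\mathbb E_q\Psi+C_0^{-1}m\sqrt k\,\min\{\sqrt c\,\alpha^2,\sqrt k\,\alpha\}$.

### 3.3 Separation guarantee of SoftTrim

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that, for all $d\ge2$, $m,k\ge1$ and $b\le m/3$, SoftTrim errs with probability at most $0.03$ whenever $\alpha\ge C\mathcal R$.*

*Remark.* **(R1)** For $k=1$ the bound is that of Acharya, Sun & Zhang (2021). For $b=0$ it is the classical rate. **(R2)** For constant $\varepsilon$, the quantity $\min\{1,\mathcal R\}$ has order $\min\{1,k^{-1/2}+(d/(mk^2))^{1/4}\}$. For example, $m=k=d^{0.4}$ gives separation $O(d^{-0.05})$, whereas the guarantees from pooling and from learning are vacuous. **(R3)** Up to $\min\{\sqrt m,\ mk/\sqrt d\}$ corrupted batches change the rate by only a constant factor.

*Proof sketch.* Screening rejects distant alternatives. For the others, we write each statistic as a sum over symbols plus a remainder. After deleting the columns of two symbols, the Gibbs distribution that defines the statistic is independent of those columns. This shows that the remainder depends only weakly on them. The remainder is symmetric in the symbols, so averaging two probabilities changes its mean only at second order. Repeated averaging leads from $p$ to $q$, and the total change is a small fraction of the signal. Appendix B.1 gives the full proof.

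## 4 Optimality and the Gaussian limit

### 4.1 Matching lower bound

**Theorem 2 (Lower bound).** *For all $d\ge2$, $m,k\ge1$ and $b\le m/3$, we have $\alpha^*\gtrsim\min\{1,\mathcal R\}$. Hence $\alpha^*=\Theta(\min\{1,\mathcal R\})$.*

*Remark.* The same rate holds when the adversary adds $b$ batches to $m-b$ honest ones, as in Qiao & Valiant (2018). The upper bound applies after the tester shuffles the batches. Appendix B.2 proves the lower bound in both models.

*Proof sketch.* We couple null data with data from Paninski's alternatives so that at most $b$ batches usually differ. Four couplings give the four terms.

### 4.2 Robust Gaussian mean testing

**Corollary 3.** *Suppose an adaptive adversary replaces at most $b=\varepsilon m\le m/3$ of $m$ samples from $\mathcal N(\mu,I_d)$. The minimax separation for testing $\mu=0$ against $\|\mu\|_2>\rho$ is*

$$
\Theta\Big(\frac{d^{1/4}}{\sqrt m}+\varepsilon+\Big(\frac{\varepsilon^2d}{m}\Big)^{1/4}\Big).
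$$

*Remark.* Thus, for $C\varepsilon\le\rho\le1$, the sample complexity is $\Theta(\sqrt d/\rho^2+d\varepsilon^2/\rho^4)$. Canonne et al. (2023) established this expression up to logarithmic factors, with a polynomial-time test. The proof in Appendix B.3 lets $k\to\infty$.

## 5 Related work

**Untrusted batches** were introduced by Qiao & Valiant (2018). Chen, Li & Moitra (2020) and Jain & Orlitsky (2020) gave faster learning algorithms, and Kamath et al. (2026) study the model in connection with person-level privacy. These works concern estimation.

**Robust testing** is the closest line of work. Acharya, Sun & Zhang (2021) use transport distances for lower bounds, and our third coupling follows their sample-by-sample approach. Our screening step resembles the subset conditions of Canonne et al. (2023).

**Techniques** from several areas enter the proof. The statistic $H$ is the chi-square statistic used by Acharya, Daskalakis & Kamath (2015). Splitting heavy symbols appears in Diakonikolas & Kane (2016), and comparing distributions by averaging appears in Diakonikolas et al. (2018). The main term of $\Psi$ is a smooth relative of the Huber statistic of Gupta & Price (2022). Replacing a statistic by one of bounded sensitivity is standard in differential privacy (Kasiviswanathan et al., 2013). Entropy-regularized equilibria go back to McKelvey & Palfrey (1995), and deleting a column to gain independence is the cavity method (Talagrand, 2011).

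## 6 Conclusion

We determined the minimax separation for identity testing from untrusted batches up to absolute constants. Batching allows testing with a sublinear number of samples even when a constant fraction of the clients is malicious. The same analysis gives the sharp rate for robust Gaussian mean testing.

## A Limitations and future work

SoftTrim works with exponentially many subsets or sign vectors, and we do not know whether its rate is attainable in polynomial time. The constants are not optimized. The rate is for the worst reference distribution and for identically distributed honest clients. Instance-dependent rates and heterogeneous clients are not addressed.

## B Omitted proofs

### B.1 Proof of Theorem 1

We work in the Poisson model. It suffices to show that the error probability is at most $0.02$ when

$$
\alpha^2\ge C\Big(\frac1{\sqrt{mc}}+\frac{\varepsilon^2}{k}+\frac{\varepsilon}{\sqrt c}+\frac\varepsilon c\Big).\tag{1}
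$$

There are four parts: (a) screening, (b) an averaging lemma, (c) few clients, and (d) many clients. Expectations refer to clean data. Implied constants do not depend on $\theta,C_T,M$ until these are fixed.

#### Part (a): screening

For arrays with $d+r$ columns, where $r\le d$, define

$$
H(S)=\sum_an_a(S)(n_a(S)-1)-2s\kappa\sum_an_a(S)+ds^2\kappa^2=\sum_ah_a(S)-rs^2\kappa^2 .
$$

This agrees with the earlier definition when $r=0$. Empty columns do not affect $H$, and splitting a column cannot increase it. Write $G(p)=\sum_{a\le d+r}\Delta_a^2$.

**Lemma B.1.** *For $p\in[0,7/d]^{d+r}$ and any set $I$ of columns,*

$$
\mathbb E\max_S\Big|\sum_{a\in I}\big(h_a(S)-s^2\Delta_a^2\big)\Big|\lesssim m\sqrt c+m\kappa+\sqrt{m\kappa\,G(p)}.
$$

*Proof.* Restrict all vectors to $I$. Put $Z_i=X_i-kp$ and $Z(S)=\sum_{i\in S}Z_i$. The inner sum equals

$$
\sum_{i\ne j\in S}\langle Z_i,Z_j\rangle+\sum_{i\in S}\sum_{a\in I}(Z_{ia}^2-X_{ia})+2s\sum_{i\in S}\langle Z_i,\Delta\rangle .
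$$

Bound the last two terms by summing absolute values over $i$. By second moments, they contribute $O(\sqrt{mc})$ and $O(\sqrt{m\kappa G(p)})$.

Let $U$ be the maximum absolute value of the first term. For a uniformly random $A\subseteq[m]$, that term equals $4\,\mathbb E_A\langle Z(S\cap A),Z(S\setminus A)\rangle$. Hence

$$
\mathbb EU\le4\max_A\ \mathbb E\max_{S'\subseteq A^c}\sum_{i\in A}|\langle Z_i,Z(S')\rangle|.
$$

Condition on the rows in $A^c$ and apply (T2). The last expectation is at most

$$
m\sqrt{7k/d}\ \mathbb E\max_{S'}\|Z(S')\|+2\sum_{j\notin A}\mathbb E\Big|\Big\langle\sum_{i\in A}\sigma_iZ_i,Z_j\Big\rangle\Big|.
$$

The second term is $O(m\sqrt c)$ by second moments. For the first, $\|Z(S')\|^2\le U+\sum_i\|Z_i\|^2$ and $\mathbb E\sum_i\|Z_i\|^2\lesssim mk$. Thus $\mathbb EU\lesssim m\sqrt c+\sqrt{m\kappa\,\mathbb EU}$, which gives $\mathbb EU\lesssim m\sqrt c+m\kappa$. ∎

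Under the null, Lemma B.1 and Markov's inequality give a $C_1$ for which the untouched rows pass screening with probability at least $0.99$.

Under an alternative $p$, split each mass $p_a>6/d$ into $\lceil dp_a/6\rceil$ equal pieces. Each piece has mass in $[3/d,6/d]$. Call the result $p'$, let $r\le d/3$ be its number of extra columns, and put $G=G(p')$. Poisson thinning couples the data so that

$$
H_p(S)\ge H_{p'}(S)\quad\text{for all }S.\tag{2}
$$

Each extra column has $\Delta_a\ge2\kappa$. The columns with $p_a<1/d$ are unchanged, and their values $|\Delta_a|$ sum to $mk\,\mathrm{TV}(p,q)$. Therefore

$$
r\kappa^2\le G/4,\qquad G\ge mc\,\mathrm{TV}(p,q)^2,\qquad \mathbb E_{p'}H(S)=s^2(G-r\kappa^2)\ge\tfrac34s^2G.\tag{3}
$$

Any set of $m-b$ rows contains at least $m/5$ untouched rows. By (2), (3) and Lemma B.1, with probability at least $0.99$ every untouched set $S$ of at least this size has

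$$
H(S)\ge0.03\,G-O\big(m\sqrt c+m\kappa+\sqrt{m\kappa G}\big).
$$

So there is an absolute $C_2$ such that screening rejects with probability at least $0.99$ unless

$$
G\le C_2\,m(\sqrt c+\kappa).\tag{4}
$$

From now on we assume (4).

#### Part (b): averaging two symbols

**Lemma B.2.** *Let $R$ be a statistic that is invariant under permutations of the columns. Let $\bar p$ be obtained from $p$ by averaging coordinates $a,a'$, where $p_a+p_{a'}\ge1/d$, and put $\delta=(\Delta_a-\Delta_{a'})/2$. Suppose $R_0$ depends only on the other columns and $\|R-R_0\|_2\le B$ under both $p$ and $\bar p$. Then*

$$
|\mathbb E_pR-\mathbb E_{\bar p}R|\lesssim B\min\{1,\delta^2/\kappa\}.
$$

*Proof.* The mean of $R_0$ is the same under both laws, which gives the bound $2B$.

Now let $\delta^2\le\kappa$, and put $x=mk\bar p_a\ge\kappa/2$. The likelihood ratio of $p$ to $\bar p$ is

$$
\Lambda=(1+\delta/x)^{n_a([m])}(1-\delta/x)^{n_{a'}([m])}.
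$$

Let $\Lambda'$ be the same expression with $a,a'$ exchanged. By symmetry of $R$ and independence of the columns,

$$
\mathbb E_pR-\mathbb E_{\bar p}R=\mathbb E_{\bar p}\Big[(R-R_0)\Big(\frac{\Lambda+\Lambda'}2-1\Big)\Big].
$$

Under $\bar p$, we have $\mathbb E\Lambda^2=e^{2\delta^2/x}$ and $\mathbb E\Lambda\Lambda'=e^{-2\delta^2/x}$. The second factor therefore has second moment $\cosh(2\delta^2/x)-1\lesssim\delta^4/\kappa^2$. Apply Cauchy–Schwarz. ∎

Starting from a probability vector on $[d]$, the **averaging path** repeatedly averages a largest and a smallest coordinate. Each step has $p_a+p_{a'}\ge1/d$ and $\max_{j\le d}|\Delta_j|\le2|\delta|$, and it decreases $\sum_{j\le d}\Delta_j^2$ by $2\delta^2$. Hence the path converges to $q$, and in terms of the starting vector,

$$
\sum_{\text{steps}}\delta^2\le\tfrac12\sum_{j\le d}\Delta_j^2 .\tag{5}
$$

Our statistics grow at most polynomially in the counts. Their expectations are therefore continuous in $p$ and converge along the path.

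#### Part (c): few clients

Here $m\le d$, so $\kappa\le\sqrt c$. The objective defining $\Phi$ is continuous and concave–convex on compact simplices, so it has a saddle point $(\mu,\nu)$. Let $\gamma$ be the law of $A\cap B$ under $\mu\otimes\nu$.

**Lemma B.3.** *The value $\Phi(H)$ is monotone in $H$, and the following hold for all set functions.*

1. *If $H,H'$ agree on sets that omit $i$, then $|\Phi(H)-\Phi(H')|\le2T\log(1/\theta)$.*
2. *$-T\log\mathbb E_\gamma e^{-h/T}\le\Phi(H+h)-\Phi(H)\le T\log\mathbb E_\gamma e^{h/T}$.*
3. *$\log\mathbb E_{S\sim\gamma}e^{m-|S|}\le4\theta m+4\|H\|_\infty/T$.*

*Proof.* Monotonicity is immediate.

(1) Let $\Phi^-$ be the value of the game on $[m]\setminus\{i\}$. The maximizer can use its optimal strategy for that game and always omit $i$, at extra cost $T\log(1/\theta)$. The payoff then depends only on the minimizer's marginal off $i$, and taking a marginal cannot increase KL. Hence $\Phi(H)\ge\Phi^--T\log(1/\theta)$. Exchanging the players gives the matching upper bound. Both bounds also hold for $H'$.

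(2) The best response to $\mu$ is $\nu(B)\propto\pi(B)\exp(-\mathbb E_\mu H(A\cap B)/T)$. Keeping $\mu$ fixed in the game $H+h$ therefore gives

$$
\Phi(H+h)\ge\Phi(H)-T\log\mathbb E_\nu\exp\big(-\mathbb E_\mu h(A\cap B)/T\big).
$$

Jensen's inequality yields the lower bound. The upper bound is symmetric.

(3) The best-response formulas bound the densities of $\mu$ and $\nu$ relative to $\pi$ by $e^{2\|H\|_\infty/T}$. Under $\pi\otimes\pi$, we have $\mathbb Ee^{m-|A\cap B|}\le(1+2\theta(e-1))^m\le e^{4\theta m}$. ∎

Define the remainder $R=\Phi(H)-H([m])$. For a pair $J$ of columns, put $H_0=H-\sum_{a\in J}h_a$ and $R_0=\Phi(H_0)-H_0([m])$. These depend only on the other columns.

**Lemma B.4.** *For every $\eta>0$ there are $\theta,C_T$, depending only on $\eta$, with the following property. If $p\in[0,7/d]^{d+r}$ and $G(p)+r\kappa^2\le10C_2m\sqrt c$, then*

$$
\|R-R_0\|_2\le\eta(\kappa+G_J),\qquad\text{where }G_J=\sum_{a\in J}\Delta_a^2 .
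$$

*Proof.* Let $\gamma$ be the equilibrium law for $H_0$. It is independent of the columns in $J$. Put $u=1-|S|/m$ and $\beta=m^{-1}\log\mathbb E_\gamma e^{mu}$, so that $\mathbb E_\gamma u\le\beta\le1$. Lemma B.1 gives $\mathbb E\|H_0\|_\infty\lesssim m\sqrt c$. By Lemma B.3(3),

$$
\mathbb E\beta\lesssim\zeta:=\theta+1/C_T .
$$

Let $g_a(S)=h_a([m])-h_a(S)$ and $g=\sum_{a\in J}|g_a|$. By Lemma B.3(2),

$$
|R-R_0|\le T\log\mathbb E_\gamma e^{g/T}.\tag{6}
$$

For fixed $S$, put $\bar n=n_a(S^c)$. Let $\xi$ and $\xi'$ be the centered versions of the independent Poisson variables $\bar n$ and $n_a(S)$. Their variances are at most $7u\kappa$ and $7\kappa$. Expanding the squares gives

$$
g_a=(\xi^2-\bar n)+2\xi\xi'+2\Delta_a\xi+2u\Delta_a\xi'+u(2-u)\Delta_a^2.\tag{7}
$$

Let $n_J$ be the total count in the two columns. It is Poisson with mean at most $14\kappa$.

*Case (1): $\kappa\le1$.* Since $|\Delta_a|\le6\kappa$, (7) and (T4) give $\mathbb Eg(S)^2\lesssim u\kappa^2$. Also $\max_Sg\le4(n_J+1)^2$.

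If $4(n_J+1)^2\le T$, the right side of (6) is at most $2\mathbb E_\gamma g$. Otherwise it is at most $4(n_J+1)^2$, and $n_J\ge2$ provided $C_T\ge16$. Thus

$$
\mathbb E(R-R_0)^2\lesssim\kappa^2\,\mathbb E\beta+T^{-1}\mathbb E\big[(n_J+1)^6;\,n_J\ge2\big]\lesssim\zeta\kappa^2 .
$$

*Case (2): $\kappa>1$.* Fix $0<\lambda\le1/100$. Applying AM–GM in (7) gives

$$
|g_a|\le(3u+\lambda)\Delta_a^2+Q_a,\qquad Q_a=3\xi^2/\lambda+(\lambda+u)\xi'^2+\bar n .
$$

With $Q=\sum_{a\in J}Q_a$, Cauchy–Schwarz bounds the right side of (6) by

$$
\frac T2\log\mathbb E_\gamma e^{2(3u+\lambda)G_J/T}+\frac T2\log\mathbb E_\gamma e^{2Q/T}.\tag{8}
$$

For $C_T\ge60C_2$ we have $6G_J/T\le m$. By Jensen's inequality, the first term is then at most $(3\beta+\lambda)G_J$. Its $L^2$ norm is $O((\sqrt\zeta+\lambda)G_J)$.

For the second term, let $\mathcal E=\{n_J\le\kappa/\lambda\}$. On $\mathcal E$ we have $|\xi|,|\xi'|\le\kappa/\lambda$. So (T4) gives $\mathbb P(\xi^2\ge t,\ \mathcal E)\le2e^{-\lambda t/(4\kappa)}$, and likewise for $\xi'$. Since $T\ge C_T\kappa$, Hölder's inequality gives $\mathbb E[e^{8Q/T};\mathcal E]\lesssim1$ for each $S$, once $C_T\ge1000/\lambda^2$. Also (T4) gives $\mathbb EQ^4\lesssim\kappa^4(u/\lambda^4+\lambda^4)$.

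The second term of (8) is at most $\mathbb E_\gamma[Qe^{2Q/T}]$. By Jensen and Cauchy–Schwarz, its $L^2$ norm on $\mathcal E$ is

$$
O\big(\kappa\,(\zeta/\lambda^4+\lambda^4)^{1/4}\big).
$$

Off $\mathcal E$, that term is at most $\max_SQ\lesssim n_J^2/\lambda$. Moreover,

$$
\mathbb E[n_J^4;\mathcal E^c]\lesssim e^{-\kappa/(2\lambda)}\,\mathbb Ee^{n_J}\le e^{-1/(4\lambda)} .
$$

Choose $\lambda$ small in terms of $\eta$. Then choose $\theta$ small and $C_T$ large. This proves the claim in both cases. ∎

**The gap in means.** We move from $p'$ to $q$ in two stages.

First, move the mass of each extra column onto an original column whose current mass is at most $1/d$. Such a column exists because the total mass is one. Each move keeps all masses at most $7/d$ and increases $G(\cdot)$ by at most $12\kappa^2$. By (3), $G(\cdot)$ stays at most $4G$. Second, follow the averaging path on the first $d$ columns. By (4), Lemma B.4 applies throughout.

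The two endpoints of a first-stage move have the same pair average. Applying Lemma B.2 to each shows that the move changes $\mathbb ER$ by

$$
O\big(\eta(\kappa+\kappa^2)\min\{1,\kappa\}\big)=O(\eta\kappa^2).
$$

A second-stage step changes it by $O(\eta(\kappa+\delta^2)\min\{1,\delta^2/\kappa\})=O(\eta\delta^2)$. By (3) and (5),

$$
|\mathbb E_{p'}R-\mathbb E_qR|\lesssim\eta G.
$$

Fix $\eta$ so that the left side is at most $G/4$. This fixes $\theta$ and $C_T$. Since $\mathbb E_qH([m])=0$, (3) yields

$$
\mathbb E_{p'}\Phi-\mathbb E_q\Phi\ge G/2\ge mc\alpha^2/2 .
$$

**Fluctuation and corruption.** Under both $p'$ and $q$, we claim that $\operatorname{Var}\Phi\lesssim mc$. If $c\ge1$, this follows from (T1) over rows and Lemma B.3(1). If $c<1$, then $\kappa<1$, and

$$
\Phi(H)-\Phi(H_0)=R-R_0+\sum_{a\in J}g_a(\emptyset)
$$

has $L^2$ norm $O(\kappa)$ by Case (1). So (T1) over columns gives $\operatorname{Var}\Phi\lesssim d\kappa^2=mc$.

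With probability at least $0.99$, the clean statistic is therefore within $O(\sqrt{mc})$ of its mean. By (2) and monotonicity, the lower bound for $p'$ also holds for $p$. Corruption changes $\Phi$ by $O(b(1+\sqrt c))$. Under (1), these two errors sum to less than $mc\alpha^2/4$. This proves the theorem for $m\le d$.

#### Part (d): many clients

Here $m>d$, so $\kappa\ge\sqrt c$ and $\kappa\ge k\ge M^2$. We use the original $d$ columns, and each column now includes its subtracted Poisson variables. Lemma B.2 is unaffected.

Write $D=\sum_a|\Delta_a|$. By (3) and (4), $D^2\le4dG\lesssim m^2k$. Thus, for an absolute $C_3\ge2$,

$$
D\le C_3\,m\sqrt k.\tag{9}
$$

Throughout this part, $p$ is a nonnegative vector that satisfies (9). Intermediate vectors need not sum to one. We take $M\ge\max\{C_3,5\}$.

Let $\iota=\sqrt{-1}$ and $W(v)=\sum_ie^{\iota\langle v,Y_i\rangle/L}$, so that $F=L\operatorname{Im}W$. The Poisson characteristic function gives

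$$
\mathbb Ee^{\iota v_aY_{ia}/L}=\exp\Big(-\frac{2\kappa+\Delta_a}{m}\Big(1-\cos\frac1L\Big)+\iota\,\frac{v_a\Delta_a}{m}\sin\frac1L\Big).\tag{10}
$$

Apply (T2) to the real and imaginary parts, with both signs. Using (9),

$$
\mathbb E\max_vL|W(v)-\mathbb EW(v)|\lesssim\sum_a\sqrt{2\kappa+\Delta_a+\Delta_a^2/m}\lesssim d\sqrt\kappa.\tag{11}
$$

This bound also holds after deleting columns.

Our goal is to show that every alternative satisfying (9) has

$$
\mathbb E_p\Psi-\mathbb E_q\Psi\gtrsim\min\{D,\ D^2/(d\sqrt\kappa)\}.\tag{12}
$$

Choose $v$ with $v_a\Delta_a=|\Delta_a|$ for all $a$. Since $D\le mL$, (10) gives

$$
\mathbb E_pF(v)\ge e^{-1/M^2}(\sin1)^2D\ge D/2.
$$

Also $\Psi\ge F(v)-d\sqrt\kappa\log2$, while (11) gives $\mathbb E_q\Psi\lesssim d\sqrt\kappa$. Hence (12) holds when $D>C_4d\sqrt\kappa$, for an absolute $C_4\ge2$. It remains to treat $D\le C_4d\sqrt\kappa$.

Put $\ell(t)=\sqrt\kappa\log\cosh(t/\sqrt\kappa)$, and define

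$$
f=\sum_a\ell\Big(\sum_iY_{ia}\Big),\qquad R=\Psi-f.
$$

For a set $J$ of one or two columns, a subscript $0$ denotes the same quantity with those columns deleted.

**Lemma B.5.** *If $D\le C_4d\sqrt\kappa$, then $\|R-R_0\|_2\lesssim M^{-1/4}(\sqrt\kappa+D_J)$, where $D_J=\sum_{a\in J}|\Delta_a|$.*

*Proof.* Let $\gamma\propto e^{F_0/\sqrt\kappa}$ be the Gibbs law of the signs outside $J$. Write $y_i=\sum_{a\in J}v_aY_{ia}$ and $z_i=\sum_{a\notin J}v_aY_{ia}$. Define

$$
\phi_i(y)=L\sin\frac{z_i+y}{L}-L\sin\frac{z_i}{L}-y,\qquad g(v)=\sum_i\phi_i(y_i).
$$

Then $e^{(R-R_0)/\sqrt\kappa}$ is an average of $\mathbb E_\gamma e^{g/\sqrt\kappa}$ over the at most four sign patterns on $J$, with weights proportional to $e^{\sum_iy_i/\sqrt\kappa}$. So it suffices to fix one pattern and bound the $L^2$ norm of $\sqrt\kappa\log\mathbb E_\gamma e^{g/\sqrt\kappa}$.

Let $\mathbb E_J$ integrate over the columns in $J$, and put $\tilde g=g-\mathbb E_Jg$. We bound separately $\max_v|\mathbb E_Jg|$ and $U=\sqrt\kappa\log\mathbb E_\gamma e^{\tilde g/\sqrt\kappa}$.

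Put $V=\sum_{a\in J}(2\kappa+\Delta_a)\le4\kappa+D_J\lesssim mk$, and $\beta=\max_v(1-\operatorname{Re}W_0(v)/m)\in[0,2]$. By (9)–(11),

$$
\mathbb E\beta\lesssim1/M,\qquad\mathbb E\max_v|F_0(v)|\le D+O(d\sqrt\kappa)\lesssim d\sqrt\kappa .
$$

By (T1), $\max_v|F_0|$ has variance $O(mL^2)$. Its $L^2$ norm is therefore $O(Md\sqrt\kappa)$.

*The conditional mean.* By (10), $\mathbb E_Je^{\iota y_i/L}=e^{-x+\iota\omega}$, where

$$
0\le x\le\frac V{mL^2},\qquad\omega=\frac{\Delta_*}{m}\sin\frac1L,\qquad\Delta_*=\sum_{a\in J}v_a\Delta_a .
$$

Consequently,

$$
\mathbb E_Jg=F_0\,(e^{-x}\cos\omega-1)+\Delta_*\Big(\frac{\operatorname{Re}W_0}{m}\,e^{-x}\,\frac{\sin\omega}{\omega}\,L\sin\frac1L-1\Big).
$$

The first term is at most $|F_0|x+mL\omega^2$ in absolute value. Here $\|\max_v|F_0|\|_2\,x\lesssim(\sqrt\kappa+D_J)/M$, and $mL\omega^2\lesssim D_J/M$ by (9). The second term is at most $D_J(\beta+x+\omega^2+L^{-2})\lesssim D_J(\beta+M^{-2})$ in absolute value. Hence

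$$
\big\|\max_v|\mathbb E_Jg|\big\|_2\lesssim M^{-1/2}(\sqrt\kappa+D_J).
$$

*The centered part.* Let $y_i'$ be an independent copy of $y_i$. Then $y_i-y_i'$ is a difference of two independent $\mathrm{Poi}(V/m)$ variables. Since $\phi_i$ is 2-Lipschitz, symmetrization gives, for $|t|\le1$,

$$
\mathbb E_Je^{t\tilde g}\le\prod_i\mathbb E\cosh\big(2t(y_i-y_i')\big)=e^{2V(\cosh2t-1)}\le e^{6Vt^2}.\tag{13}
$$

Also $|\phi_i'(y)|\le1-\cos(z_i/L)+|y|/L$. Both the variance and the squared mean of $y_i$ are $O(k)$, so $\mathbb E[(y_i-y_i')^2(y_i^2+y_i'^2)]\lesssim kV/m$. Therefore

$$
\mathbb E_J\tilde g^2=\tfrac12\sum_i\mathbb E_J\big(\phi_i(y_i)-\phi_i(y_i')\big)^2\lesssim V(\beta+M^{-2}).\tag{14}
$$

Suppose $D_J\le\kappa$, so that $V\le5\kappa$. We have $|U|\le\mathbb E_\gamma[|\tilde g|e^{|\tilde g|/\sqrt\kappa}]$. By Jensen, Cauchy–Schwarz, (13) and (14),

$$
\mathbb E_JU^2\le\mathbb E_\gamma\sqrt{\mathbb E_J\tilde g^2\cdot\mathbb E_J\big[\tilde g^2e^{4|\tilde g|/\sqrt\kappa}\big]}\lesssim\kappa\sqrt{\beta+M^{-2}} .
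$$

Thus $\|U\|_2\lesssim M^{-1/4}\sqrt\kappa$.

Suppose instead $D_J>\kappa$. Jensen's inequality gives $U\ge\mathbb E_\gamma\tilde g$, and the right side has $L^2$ norm $O(\sqrt V)$. By (13) and Markov's inequality, $\mathbb P(U>6V/\sqrt\kappa+t\sqrt\kappa)\le e^{-t}$. Thus $\|U\|_2\lesssim D_J/\sqrt\kappa\le D_J/M$. ∎

**The gap in means.** For the alternative $p$, put

$$
D_1=\sum_{|\Delta_a|>\sqrt\kappa}|\Delta_a|,\qquad G_1=\sum_{|\Delta_a|\le\sqrt\kappa}\Delta_a^2,\qquad\Gamma=D_1+G_1/\sqrt\kappa .
$$

Either $D_1\ge D/2$ or $G_1\ge D^2/(4d)$. So (12) follows if the gap in means is $\Omega(\Gamma)$.

For the main term, let $\psi(t)=\mathbb E\ell(Z)$, where $Z$ is a difference of independent $\mathrm{Poi}(\kappa+t)$ and $\mathrm{Poi}(\kappa)$ variables. Differentiating in the Poisson mean gives

$$
\psi''(t)=\mathbb E[\ell(Z+2)-2\ell(Z+1)+\ell(Z)]\ge0 .
$$

For $|t|\le\sqrt\kappa$, Chebyshev's inequality gives $\mathbb P(|Z|\le4\sqrt\kappa)\ge2/3$, so $\psi''(t)\gtrsim1/\sqrt\kappa$. It follows that, for all $t\ge-\kappa$,

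$$
\psi(t)-\psi(0)-\psi'(0)t\gtrsim\min\{t^2/\sqrt\kappa,\ |t|\}.
$$

Since $\sum_a\Delta_a=0$, we get $\mathbb E_pf-\mathbb E_qf\gtrsim\Gamma$.

For the remainder, put $\eta=M^{-1/4}$ and move from $p$ to $q$ in three stages.

1. Reset to zero, one at a time, each $\Delta_a$ with $|\Delta_a|>\sqrt\kappa$. By Lemma B.5 with $J=\{a\}$, these steps change $\mathbb ER$ by $O(\eta D_1)$ in total.
2. The deviations now have a sum $t$ with $|t|\le\min\{D_1,d\sqrt\kappa\}$. Cancel it by shifting $\lceil|t|/\sqrt\kappa\rceil$ distinct coordinates in the same direction, each by at most $\sqrt\kappa$. If $t\ne0$ then $D_1>\sqrt\kappa$, so this also costs $O(\eta D_1)$. The masses stay nonnegative because $2\sqrt\kappa\le\kappa$.
3. We now have a probability vector with $|\Delta_a|\le2\sqrt\kappa$ and $\sum_a\Delta_a^2\le2G_1+2\sqrt\kappa D_1$. Follow the averaging path. By Lemmas B.2 and B.5, each step costs $O(\eta\delta^2/\sqrt\kappa)$. By (5), the total is $O(\eta\Gamma)$.

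Along the way, $\sum_a|\Delta_a|$ never exceeds $\max\{D,2d\sqrt\kappa\}$. Since $d\sqrt\kappa\le m\sqrt k$, both (9) and the hypothesis of Lemma B.5 remain valid. Hence $|\mathbb E_pR-\mathbb E_qR|\lesssim\eta\Gamma$. Fixing $M$ large proves (12).

**Fluctuation and corruption.** Since $D\ge2mk\alpha$, (12) gives an absolute $C_0$ with

$$
\mathbb E_p\Psi-\mathbb E_q\Psi\ge2C_0^{-1}m\sqrt k\,\min\{\sqrt c\,\alpha^2,\sqrt k\,\alpha\}.
$$

Replacing one row changes $\Psi$ by at most $2L$. By (T1) and Chebyshev's inequality, with probability at least $0.99$ the corrupted statistic is within $O(\sqrt k(\sqrt m+b))$ of the clean mean. Condition (1) makes this less than half of the displayed bound. Adding the screening error completes the proof of Theorem 1. ∎

### B.2 Proof of Theorem 2

We return to batches of exactly $k$ samples and keep the notation $c=mk^2/d$. Let $q$ be uniform and let $0<\rho\le1/2$. Following Paninski (2008), for $z\in\{\pm1\}^{\lfloor d/2\rfloor}$ define

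$$
p_z(2j-1)=\frac{1+z_j\rho}{d},\qquad p_z(2j)=\frac{1-z_j\rho}{d}.
$$

An unpaired symbol keeps mass $1/d$. Then $\mathrm{TV}(p_z,q)\ge\rho/3$.

Let $P$ be the null law of the data, and let $Q$ be its law under a uniformly random $z$. With $z'$ an independent copy of $z$,

$$
\mathrm{KL}(Q\|P)\le\log\big(1+\chi^2(Q\|P)\big)=\log\mathbb E\Big(1+\frac{2\rho^2}{d}\langle z,z'\rangle\Big)^{mk}\le mc\rho^4 .
$$

Suppose $P$ and $Q$ have a coupling in which more than $b$ batches differ with probability at most $0.1$. The adversary can then bring the law of the alternative data within total variation $0.1$ of $P$, so no test has both errors at most $1/3$. For $b\ge1$, it suffices that at most $b/10$ batches differ in expectation. If $b=0$, only the first case below is needed.

1. If $\rho^2\le0.1/\sqrt{mc}$, Pinsker's inequality gives $\mathrm{TV}(P,Q)\le0.1$.
2. By (T3), some coupling changes at most $m\sqrt c\,\rho^2$ batches in expectation. This suffices if $\rho^2\le0.1\,\varepsilon/\sqrt c$.
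3. Reveal the samples of $Q$ one at a time. After $t$ samples with counts $n_a$, the posterior mean of $z_j$ is $\tanh((n_{2j-1}-n_{2j})\operatorname{artanh}\rho)$. Its absolute value is at most $2\rho(n_{2j-1}+n_{2j})$. The law of the next sample is therefore within $2\rho^2t/d$ of uniform. Coupling each step optimally changes at most $mc\rho^2$ samples in expectation. This suffices if $\rho^2\le0.1\,\varepsilon/c$.
4. Given $z$, Pinsker's inequality bounds the distance between $p_z^{\otimes k}$ and $q^{\otimes k}$ by $\sqrt k\,\rho$. Coupling the batches independently suffices if $\rho\le0.1\,\varepsilon/\sqrt k$.

Taking the largest of these four values of $\rho$, capped at $1/2$, proves the theorem.

For an adversary that only adds batches, apply these couplings to the $m-b$ honest batches. Under either hypothesis, the adversary appends the differing batches of the coupled sample, pads with a fixed batch, and shuffles. The two multisets coincide whenever at most $b$ batches differ, so the same bound follows. ∎

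### B.3 Proof of Corollary 3

*Upper bound.* Fix $m$ and $d$. Each coordinate of the coordinatewise median lies within the range of the untouched samples. So there is a finite $B=B(m,d)$ such that the median is within distance $B$ of $\mu$ with probability at least $0.99$. Reject if its norm exceeds $B$. It remains to handle $\|\mu\|_2\le2B$.

Apply a uniformly random isometry from $\mathbb R^d$ onto the sum-zero hyperplane of $\mathbb R^{d+1}$. Add independent standard Gaussian noise in the remaining direction. The clean samples are now $\mathcal N(w,I_{d+1})$, with $\sum_aw_a=0$.

The vector $w$ is distributed as $\|\mu\|_2\,g/\|g\|_2$, where $g$ is standard Gaussian on the hyperplane. By Markov's inequality, with probability at least $0.99$, both $\|g\|_2\lesssim\sqrt d$ and half of the $|g_a|$ exceed a positive absolute constant. On this event, $\|w\|_1\gtrsim\sqrt d\,\|\mu\|_2$.

Put $\lambda=k/(d+1)$, and round each coordinate $x$ to the nonnegative integer nearest to $\lambda+\sqrt\lambda\,x$. Let $k\to\infty$. By the Poisson local limit theorem, the clean array converges in total variation to the Poisson model with $kp_a=\lambda+\sqrt\lambda\,w_a$, uniformly over $\|w\|_2\le2B$. In that model, $\mathrm{TV}(p,q)\gtrsim\|\mu\|_2/\sqrt k$. Condition (1) therefore holds when $\rho^2$ exceeds a large constant times

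$$
\frac{\sqrt d}{m}+\varepsilon^2+\varepsilon\sqrt{\frac dm}+\frac{\varepsilon d}{mk}.
$$

The last term vanishes as $k\to\infty$. A sufficiently large $k$ gives the claimed bound with total error below $1/3$.

*Lower bound.* Draw $\mu$ uniformly from $\{\pm\rho/\sqrt d\}^d$. Then

$$
\mathrm{KL}(Q\|P)\le d\log\cosh(m\rho^2/d)\le\frac{m^2\rho^4}{2d}.
$$

Given $\mu$, each sample is within total variation $\rho$ of the null. Couplings 1, 2 and 4 of Appendix B.2, with $k=1$, give the three terms. ∎
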